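# A Direct Proof of the Furi–Vignoli Characterization of Well-Posedness for Generalized Vector Quasivariational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Peng and Liu's characterization of Levitin–Polyak well-posedness for a generalized vector quasivariational inequality in a Banach space. The operator is upper semicontinuous with compact values, and the constraint map is closed and lower semicontinuous. Under these assumptions, the problem is well-posed exactly when its approximating solution sets are nonempty and their Kuratowski measures of noncompactness tend to zero. The proof uses no scalarization, Hausdorff distance or intersection theorem.

## 1. Introduction

Vector variational inequalities go back to Giannessi [1]. In the generalized quasivariational version, the operator is set-valued and the constraint set depends on the unknown.

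Well-posedness asks that approximate solutions accumulate at exact ones. It was formulated for minimization by Tykhonov [2], and Levitin and Polyak [3] allowed the approximate solutions to violate the constraints slightly. Metric characterizations began with Furi and Vignoli [4]. Zhang, Jiang and Huang [5] studied Levitin–Polyak (LP) well-posedness for vector quasivariational inequalities with functional constraints, and Peng and Liu [6] extended the theory to set-valued operators. We regard the characterization by the Kuratowski measure of noncompactness, [6, Theorem 3.3], as their main theorem.

The proof in [6] shows, by nonlinear scalarization, that each approximating solution set is closed, and it identifies the intersection of these sets with the solution set. For necessity, it uses compactness of the solution set, proves Hausdorff convergence to that set, and bounds the measure of noncompactness by the Hausdorff distance. For sufficiency, it obtains Hausdorff convergence from Kuratowski's intersection theorem [7] and converts this back into a statement about sequences. Later proofs for related scalar problems take the same route through the intersection theorem and the Hausdorff distance; see [8, Theorem 7], [9, Theorem 3.10] and [10, Theorem 7].

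In this paper we remove all of these intermediate statements. For necessity, we construct one separated sequence. For sufficiency, we observe that an approximating sequence is totally bounded, and we use one finite cover to show that a subsequential limit is a solution. The only result quoted in this proof is that a totally bounded sequence in a complete metric space has a convergent subsequence.

The individual devices are classical, and our contribution is the shorter route. The separated sequence comes from the textbook proof that sequential compactness implies total boundedness. The estimate of a sequence by its tails is familiar from proofs of Kuratowski's theorem; see [11] for the general theory in terms of filters. The finite cover is in the style of Berge [12]. Direct arguments with sequences are also customary when the solution is unique and the diameter replaces the measure of noncompactness, as in [9, Theorem 3.6] and [10, Theorem 6].

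Section 2 contains the definitions. In Section 3 we prove the characterization and discuss two conventions left implicit in [6]. We end with the gap function criteria of [6], on which the main proof does not depend.

## 2. Preliminaries

We work in the setting of [6]. Let $X$ be a real normed space and $Z$ a metric space. Fix nonempty closed sets $X_1\subseteq X$ and $K\subseteq Z$ and a continuous map $g:X_1\to Z$. The closed set $X_0=g^{-1}(K)$ is assumed to be nonempty. Let $Y$ be a real locally convex space, let $C\ne Y$ be a closed convex cone with nonempty interior, and fix $e\in\operatorname{int}C$. We write $d_A(x)$ for the distance from $x$ to a set $A$.

Denote by $L(X,Y)$ the space of continuous linear maps from $X$ to $Y$, and put $\langle z,u\rangle=z(u)$. We give it the topology of uniform convergence on bounded sets, which is the operator norm topology when $Y$ is normed. Since $X$ is normed, the pairing $\langle\cdot,\cdot\rangle$ is jointly continuous. No topology on $L(X,Y)$ is specified in [6], so we treat other choices in Remark 3.3.

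Let $T:X_1\to2^{L(X,Y)}$ and $S:X_1\to2^X$ have nonempty values. The problem is to find $\bar x\in X_0$ such that $\bar x\in S(\bar x)$ and, for some $\bar z\in T(\bar x)$,
$$
\langle\bar z,v-\bar x\rangle\notin-\operatorname{int}C,\qquad\forall v\in S(\bar x).\tag{GVQVI}
$$
Its solution set is denoted by $\overline X$.

We use the usual continuity notions through the following properties, where $x_n\to x$ is any convergent sequence in $X_1$.

(i) If $S$ is *closed*, then $v_n\in S(x_n)$ and $v_n\to v$ imply $v\in S(x)$.

(ii) If $S$ is *lower semicontinuous* (l.s.c.), then each $v\in S(x)$ is the limit of a sequence with $v_n\in S(x_n)$ for all large $n$.

(iii) If $T$ is *upper semicontinuous* (u.s.c.), then each open set containing $T(x)$ contains $T(x_n)$ for all large $n$.

Violation of the constraint $x\in X_0$ is measured by one of the functions
$$
\rho_1(x)=d_{X_0}(x),\qquad\rho_2(x)=d_K(g(x)).
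$$
Both are continuous on $X_1$ and vanish exactly on $X_0$. For $i=1,2$ and $\epsilon\ge0$, the *approximating solution set* $\Omega_i(\epsilon)$ consists of those $x\in X_1$ for which $x\in S(x)$, $\rho_i(x)\le\epsilon$ and, for some $z\in T(x)$,
$$
\langle z,v-x\rangle+\epsilon e\notin-\operatorname{int}C,\qquad\forall v\in S(x).\tag{2.1}
$$
Since $\operatorname{int}C+C\subseteq\operatorname{int}C$, we have
$$
\overline X=\Omega_i(0)\subseteq\Omega_i(\epsilon)\subseteq\Omega_i(\epsilon'),\qquad0\le\epsilon\le\epsilon'.\tag{2.2}
$$

**Definition 2.1** ([6]). A sequence $\{x_n\}$ is *$i$-approximating* if $x_n\in\Omega_i(\epsilon_n)$ for some numbers $\epsilon_n\ge0$ with $\epsilon_n\to0$. The problem (GVQVI) is *$i$-well-posed* if $\overline X\neq\emptyset$ and every $i$-approximating sequence has a subsequence converging to a point of $\overline X$.

In the terminology of [6], the case $i=1$ is *type I LP well-posedness*, and the case $i=2$ is *generalized type I LP well-posedness*.

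**Remark 2.2.** The two type II notions of [6] impose a further condition on the sequence: for each $z\in T(x_n)$, some $w\in S(x_n)$ must satisfy $\langle z,w-x_n\rangle-\epsilon_ne\in-C$. The choice $w=x_n$ always works. Thus each type II notion coincides with the corresponding type I notion, and Definition 2.1 covers all four.

## 3. Characterizations and Criteria for LP Well-Posedness

The *Kuratowski measure of noncompactness* $\mu(H)\in[0,+\infty]$ of a set $H\subseteq X$ is the infimum of the numbers $\delta>0$ such that finitely many sets of diameter less than $\delta$ cover $H$. The cases $i=1$ and $i=2$ of the next theorem are parts (a) and (b) of [6, Theorem 3.3].

**Theorem 3.1.** *Let $X$ be a Banach space. Suppose that $T$ is u.s.c. with compact values and that $S$ is l.s.c. and closed. Then, for $i=1,2$, (GVQVI) is $i$-well-posed if and only if*
$$
\Omega_i(\epsilon)\ne\emptyset\ \text{ for all }\epsilon>0,\qquad\lim_{\epsilon\downarrow0}\mu(\Omega_i(\epsilon))=0.\tag{3.1}
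$$

*Proof.* We drop the index $i$.

*Necessity.* Each $\Omega(\epsilon)$ contains $\overline X\ne\emptyset$. If the limit condition fails, then by (2.2) there is $\delta>0$ with $\mu(\Omega(\epsilon))>2\delta$ for all $\epsilon>0$. No $\Omega(1/n)$ is then covered by finitely many balls of radius $\delta$, so we can choose successively
$$
x_n\in\Omega(1/n)\setminus\bigcup_{k<n}B(x_k,\delta).
$$
This approximating sequence has no convergent subsequence, a contradiction.

*Sufficiency.* Approximating sequences exist because each $\Omega(1/n)$ is nonempty. It therefore suffices to show that each of them has a subsequence converging to a solution. Let $x_n\in\Omega(\epsilon_n)$ with $\epsilon_n\to0$, and choose $z_n\in T(x_n)$ such that
$$
\langle z_n,v-x_n\rangle+\epsilon_ne\notin-\operatorname{int}C,\qquad\forall v\in S(x_n).\tag{3.2}
$$
For each $\epsilon>0$, all but finitely many $x_n$ lie in $\Omega(\epsilon)$. Covering the others by singletons gives $\mu(\{x_n:n\ge1\})\le\mu(\Omega(\epsilon))$. By (3.1), the sequence is totally bounded. Passing to a subsequence, we may assume that $x_n\to\bar x\in X_1$. Continuity of $\rho$ gives $\bar x\in X_0$, and closedness of $S$ gives $\bar x\in S(\bar x)$.

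Suppose that $\bar x$ is not a solution, and fix $z\in T(\bar x)$. Then $\langle z,v-\bar x\rangle\in-\operatorname{int}C$ for some $v\in S(\bar x)$. Choose $v_n\to v$ with $v_n\in S(x_n)$ for large $n$. The pairing is continuous and $-\operatorname{int}C$ is open, so there are an open neighborhood $U_z$ of $z$ and an index $N_z$ such that
$$
\langle w,v_n-x_n\rangle+\epsilon_ne\in-\operatorname{int}C,\qquad\forall w\in U_z,\ \forall n\ge N_z.
$$
Comparison with (3.2) gives
$$
z_n\notin U_z\quad\text{for all large }n.\tag{3.3}
$$
Finitely many of the sets $U_z$ cover the compact set $T(\bar x)$. Their union $U$ contains $z_n$ for only finitely many $n$. But upper semicontinuity gives $z_n\in T(x_n)\subseteq U$ for all large $n$. This contradiction shows that $\bar x\in\overline X$. ∎

The next two remarks concern the conventions left implicit in [6].

**Remark 3.2.** The statement in [6] displays only the limit in (3.1). Nonemptiness is used there when Kuratowski's theorem is applied, and it cannot be omitted if one allows $\mu(\emptyset)=0$. For example, take $X=Y=Z=X_1=K=\mathbb R$, $C=[0,\infty)$, $g(x)=x$, $T(x)=\{0\}$ and $S(x)=\{x+1\}$. All the hypotheses hold and every $\Omega_i(\epsilon)$ is empty, so the limit is zero although there is no solution.

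**Remark 3.3.** Theorem 3.1 holds for every topology on $L(X,Y)$ that is at least as fine as the topology of pointwise convergence. Joint continuity was used only to obtain (3.3), and that step can be replaced as follows.

Let $p$ be a continuous seminorm on $Y$ and let $u\in X$. The continuous function $w\mapsto p(\langle w,u\rangle)$ is less than some constant on the compact set $T(\bar x)$. By upper semicontinuity, the same bound holds on $T(x_n)$ for large $n$. Hence $\sup_np(\langle z_n,u\rangle)<\infty$. The uniform boundedness principle says that a pointwise bounded family of continuous seminorms on a Banach space is dominated by a multiple of the norm. Applying it for each $p$, we obtain
$$
r_n:=\langle z_n,(v_n-x_n)-(v-\bar x)\rangle+\epsilon_ne\longrightarrow0.
$$
Choose an open neighborhood $W$ of $0$ in $Y$ with $\langle z,v-\bar x\rangle+W+W\subseteq-\operatorname{int}C$, and put $U_z=\{w:\langle w-z,v-\bar x\rangle\in W\}$. If $z_n\in U_z$ and $n$ is large, then
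$$
\langle z_n,v_n-x_n\rangle+\epsilon_ne=\langle z_n,v-\bar x\rangle+r_n\in-\operatorname{int}C,
$$
contrary to (3.2). This proves (3.3).

For completeness, we also derive the other two theorems of Peng and Liu, [6, Theorems 3.1 and 3.2]. We keep their construction of the function $c$ below, truncated so that it is finite. Remark 2.2 removes the separate analysis of type II sequences, and compactness of the values of $T$ is not needed.

Let $C^{*0}$ be the set of continuous linear functionals $\lambda$ on $Y$ with $\lambda\ge0$ on $C$ and $\lambda(e)=1$. The *gap function* is
$$
f(x)=\inf_{z\in T(x)}\ \sup_{v\in S(x)}\ \inf_{\lambda\in C^{*0}}\lambda(\langle z,x-v\rangle),\qquad x\in X_1.
$$
Call $c:[0,\infty)^3\to[0,\infty)$ *forcing* if $c(0,0,0)=0$ and if $s_n\to0$ and $c(t_n,s_n,0)\to0$ together imply $t_n\to0$.

**Proposition 3.4.** *Let $X$ be a normed space and let $i\in\{1,2\}$. If (GVQVI) is $i$-well-posed and $S$ has closed values, then some forcing function $c$ satisfies*
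$$
|f(x)|\ge c\bigl(d_{\overline X}(x),\rho_i(x),d_{S(x)}(x)\bigr),\qquad\forall x\in X_1.\tag{3.4}
$$
*Conversely, if $\overline X$ is nonempty and compact and (3.4) holds for a forcing function $c$, then (GVQVI) is $i$-well-posed.*

*Proof.* A nonzero continuous linear functional that is nonnegative on $C$ is positive on $\operatorname{int}C$. Hahn–Banach separation of a point from the open convex set $-\operatorname{int}C$ therefore shows that $y\notin-\operatorname{int}C$ if and only if $\lambda(y)\ge0$ for some $\lambda\in C^{*0}$. Taking $y=0$ shows that $C^{*0}\neq\emptyset$.

Let $x\in X_1$ satisfy $x\in S(x)$. Taking $v=x$ gives $f(x)\ge0$, and the equivalence above, applied to (2.1), gives
$$
\max\{f(x),\rho_i(x)\}<\epsilon\ \Longrightarrow\ x\in\Omega_i(\epsilon)\ \Longrightarrow\ \max\{f(x),\rho_i(x)\}\le\epsilon.\tag{3.5}
$$

For the first assertion, write $D(x)$ for the triple in (3.4) and set
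$$
c(t,s,r)=\inf\bigl(\{1\}\cup\{|f(x)|:x\in X_1,\ D(x)=(t,s,r)\}\bigr).
$$
Then (3.4) holds. Also $c(0,0,0)=0$, because $f$ vanishes on $\overline X\ne\emptyset$ by (3.5). Suppose that $s_n\to0$ and $c(t_n,s_n,0)\to0$. For large $n$ we can choose $x_n$ with $D(x_n)=(t_n,s_n,0)$ and $|f(x_n)|<c(t_n,s_n,0)+1/n$. Since $S(x_n)$ is closed, $x_n\in S(x_n)$, so (3.5) shows that this sequence is $i$-approximating. Each of its subsequences has a further subsequence converging to a solution. Hence $t_n=d_{\overline X}(x_n)\to0$.

Conversely, let $\{x_n\}$ be $i$-approximating. Then $d_{S(x_n)}(x_n)=0$, and (3.5) gives $f(x_n)\to0$ and $\rho_i(x_n)\to0$. By (3.4) and the forcing property, $d_{\overline X}(x_n)\to0$. Compactness of $\overline X$ yields a subsequence converging to a solution. ∎
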